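# Provably Efficient Reinforcement Learning in Latent MDPs with Linear Function Approximation via Distribution Shift Error Checking

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent Markov decision process (LMDP), each episode takes place in one of $M$ unknown MDPs, and the agent is never told which. Unless the components are assumed to be distinguishable, existing guarantees for this model are tabular. It has been open whether function approximation makes large LMDPs learnable.

We show that it does when the transitions are linear in known features of the state-action pair and of the next state. For every fixed $M$, our algorithm finds a near-optimal history-dependent policy in polynomial time, with no dependence on the number of states. It needs no separation, identifiability or reachability assumption. The algorithm builds on the Distribution Shift Error Checking (DSEC) idea of Du, Luo, Wang and Zhang. We apply this idea to experiments that surround a segment of an episode. The analysis shows that errors which such experiments miss cannot compound more than $M+1$ times along a trajectory.

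## 1 Introduction

Many decision problems contain a variable that is fixed during an episode and never observed, such as the type of a user or the condition of a patient. The latent MDP [10, 13] is the standard model of this situation. One of $M$ MDPs, called the context, is drawn at the start of each episode. The optimal policy depends on the whole history, because the history carries evidence about the context.

The general model is understood only when states are few. With $S$ states and $A$ actions, Kwon et al. [13] showed that order $(SA/M)^M$ episodes can be necessary. Kwon et al. [16] later showed that polynomially many episodes suffice for every fixed $M$. By the lower bound, a large state space is even more costly here than in an ordinary MDP.

In ordinary MDPs, linear function approximation removes the dependence on $S$ [7, 11, 20]. This leads to the following question.

> *Can latent MDPs with linear function approximation be learned efficiently when the contexts are not assumed to be distinguishable?*

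The usual arguments fail for three reasons. First, a mixture of linear MDPs need not have linear value functions, since the posterior over contexts is a nonlinear function of the observed features. Second, the components need not be identifiable, so one cannot recover them and then explore each in turn. Third, one cannot simply run a tabular method on a sample of states, because the agent may never visit those states. Features allow a visit to be imitated by reweighting, but reweighting every step can have variance exponential in the horizon.

**Our Contributions.** We answer the question positively for the linear transition model of Yang and Wang [20].

**Theorem 1.1 (Main Theorem (informal)).** *Suppose each of the $M$ contexts has transitions that are linear in known, bounded, $d$-dimensional features. For every fixed $M$, Algorithm 1 returns an $\epsilon$-optimal history-dependent policy using $\mathrm{poly}(d,A,H,1/\epsilon)$ episodes and time, where $H$ is the horizon.*

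To our knowledge, no polynomial bound independent of $S$ was known in this setting, even with unlimited computation. The degree of our polynomial in $d$ is $O(M)$, which is the right order by [13]. The model uses features of the next state, and Proposition 3.1 shows that features of the state-action pair alone are not enough.

Our starting point is the DSEC oracle of Du et al. [7]. It asks whether a linear function can be small on the data collected so far and large on new data. If so, the new data are added, and a determinant argument shows that this happens only a few times.

We change what counts as a data point. Our data points are *frames*: experiments that prescribe what to do before and after a segment of the episode, and leave the segment open. A frame is a linear measurement of how the inserted segment behaves in the $M$ contexts. We prune behaviors that look alike in all collected frames, and we build new frames from the behaviors that remain.

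Pruning causes errors, and some of them may be invisible in every frame. Our main technical step is that the product of $M+2$ consecutive invisible errors is small *in every context*, after weighting by the probability of that context (Lemma A.6). Consequently it suffices to use experiments that are reweighted at $O(M)$ steps.

### 1.1 Organization

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 defines frames and the oracle. Section 5 gives the algorithm, Section 6 states its guarantee, and Section 7 lists open questions. Appendix A contains the proof.

## 2 Related Work

Many guarantees for LMDPs assume that the contexts are separated, so that a long trajectory reveals its context [4, 5, 10, 12]. Results for POMDPs and predictive state representations allow function approximation [17, 21]. They require known tests that determine the hidden state, or the predictive state, in a well-conditioned way. A general LMDP does not come with such tests.

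Without separation, Kwon et al. [14, 15] treated tabular models in which only the rewards depend on the context. The computational problem for general $M$ is left open in [15]. The closest work to ours is [16], which handles all tabular LMDPs by searching over a likelihood confidence set. That paper also notes that the existing complexity measures for function approximation do not readily apply to LMDPs. We borrow from it the ideas of switching policies at $O(M)$ checkpoints and of measuring coverage separately in each context. The sufficiency of statistics of order $O(M)$ appeared earlier for mixtures of product distributions [6].

The oracle and its potential argument come from [7]. A potential argument on unobserved vectors also appears in work on learning language models from logit queries [8]. Our learner has no query access and cannot reset to a state.

We use several other known tools. The backward construction of policies follows policy search by dynamic programming [3] and point-based value iteration [18]. Backups over randomly drawn states go back to Rust [19]. We prune with the directional kernels of [1], computed through barycentric spanners [2]. The proof of Lemma A.8 uses a truncation argument of the kind found in [9].

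## 3 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$. The coordinatewise product of vectors is $u\odot v$. Absolute values and inequalities of vectors are also coordinatewise. We write $\mathrm{aconv}(X)$ for the convex hull of $X\cup -X$. Lists may contain repeated elements.

**Latent MDPs.** The state space $\mathcal S$ is a disjoint union of layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$, with $H\ge2$. We take it to be finite to avoid questions of measurability. No bound depends on its size. There are $A\ge 2$ actions.

Each episode draws a hidden context $m\in[M]$ from an unknown distribution $w$, and then follows the transitions $P_m$. The value of a history-dependent policy is $V^\pi=\mathbb E^\pi\sum_{h=1}^H r(s_h)$, where $r:\mathcal S\to[0,1]$ is known. Random, context-dependent rewards can be modeled as part of the next state. Let $V^*=\max_\pi V^\pi$.

**Function Approximation.** We make one assumption.

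**Assumption 3.1.** *The learner can evaluate features $\phi(s,a),\psi(s)\in\mathbb R^d$ of Euclidean norm at most $1$, and can sample from distributions $\nu_h$ on $\mathcal S_h$. There are unknown matrices with $\|\Theta_{m,h}\|_{\rm op}\le\kappa$, for a known $\kappa\ge1$, such that*
$$P_m(s'\mid s,a)=\nu_{h+1}(s')\,\phi(s,a)^\top\Theta_{m,h}\,\psi(s')\qquad(s\in\mathcal S_h).$$

This is the model of [20], with the norm of the next-state feature moved into $\nu_{h+1}$. The sampler provides computational access to the features. It does not let the agent move to the sampled state. Tabular LMDPs satisfy the assumption with $d=SA$, uniform $\nu_h$ and $\kappa\le S\sqrt{SA}$. We write $\nu(s)=\nu_h(s)$ for $s\in\mathcal S_h$, so $\nu(s_0)=1$.

For $M=1$ it is enough to know $\phi$ [11]. This already fails for $M=2$.

**Proposition 3.1.** *If $\psi$ is unknown, then for $M=H=d=A=2$, any learner that uses at most $|\mathcal S_1|/4$ episodes has expected suboptimality at least $1/4$ on some instance.*

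*Proof.* Draw $c\in\{0,1\}^n$ uniformly, and let the context $m\in\{0,1\}$ be uniform. Let $s_1$ be uniform on $\{(i,c_i\oplus m):i\in[n]\}$, so that $|\mathcal S_1|=2n$. At $s_1$, action $a\in\{0,1\}$ leads to reward $\mathbf 1[a=m]$. Both contexts are linear in $\phi(s,a)=e_a$, and $V^*=1$. At least half of the indices $i$ do not occur in training. On those indices, the learner succeeds with probability $1/2$. ∎

**Goal Form.** We may assume that $\mathcal S_H$ has two states, that $\nu_H$ is uniform, and that $V^\pi$ is the probability of reaching one of them, denoted $y^\star$.

To see this, let the agent keep a bit $f$. At step $h$, with probability $1/h$, it overwrites $f$ by a Bernoulli$(r(s_h))$ draw. Under any policy, the final bit has mean $V^\pi/H$. Append the bit to the state, and add a last layer that reports it.

Let $q(f'\mid f,s')$ denote the update rule. Assumption 3.1 holds with features $\phi\otimes e_f$ and $\psi\otimes q(f'\mid\cdot,s')/\sqrt2$, and with a uniform bit appended to $\nu_h$. The last step uses indicator features. The parameters $(d,\kappa,H,\epsilon)$ become $(2d,3\kappa,H+1,\epsilon/H)$. We use the goal form from now on.

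**Regular States.** Set $\psi(s_0)=0$, and set $\phi=0$ on the last layer. Define
$$\tilde\psi(s)=(1,\psi(s)),\qquad \tilde\phi(s)=\big(1,(\phi(s,a))_a\big),\qquad \chi(s)=\tilde\psi(s)\otimes\tilde\phi(s).$$
The vector $\chi(s)$ has dimension $d_0=(d+1)(Ad+1)$ and norm at most $2\sqrt A$.

Let $\Sigma_h=\mathbb E_{\nu_h}\chi\chi^\top$. From samples of $\nu_h$, the learner computes an empirical version with $\|\hat\Sigma_h-\Sigma_h\|_{\rm op}\le\lambda$, and sets $\Omega_h=\hat\Sigma_h+\lambda I$. Call $s\in\mathcal S_h$ *regular* if $s=s_0$ or
$$\chi(s)^\top\Omega_h^{-1}\chi(s)\le L:=8H\kappa d_0/\epsilon.$$

Since $\Omega_h\succeq\Sigma_h$, the left side has mean at most $d_0$. So irregular states have $\nu_h$-mass at most $d_0/L$. Thus $y^\star$ is regular, and any policy meets an irregular state with probability at most $\epsilon/8$.

Define $p(s,a,s')\in[0,\kappa]^M$ by $p_m(s,a,s')=\phi(s,a)^\top\Theta_{m,h}\psi(s')$ if $s$ and $s'$ are regular. Otherwise set $p(s,a,s')=0$.

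## 4 Distribution Shift Error Checking for Frames

A *probe* from layer $h$ to layer $j>h$ consists of a first action, a deterministic rule for the actions at layers $h+1,\dots,j-1$, and a score $\sigma\in[-1,1]$. The rule and the score depend only on the states seen strictly between layers $h$ and $j$. We identify an action with the one-step probe of score $1$.

The *kernel* of a probe $x$ at $s\in\mathcal S_h$ and $y\in\mathcal S_j$ is
$$x(s,y)=\sum_{s_{h+1},\dots,s_{j-1}}\sigma\prod_{t=h+1}^{j-1}\nu(s_t)\ \bigodot_{t=h}^{j-1}p(s_t,a_t,s_{t+1})\in[-\kappa,\kappa]^M,$$
where $s_h=s$ and $s_j=y$. If $a$ is the first action and $s,y$ are regular, then
$$x(s,y)_m=\phi(s,a)^\top X_m\psi(y),\qquad\|X_m\|_{\rm op}\le\kappa^2.\tag{1}$$
For one step, $X_m=\sigma\Theta_{m,h}$. Otherwise $X_m=\Theta_{m,h}\,\mathbb E[\sigma\,\psi(s_{h+1})\phi(s_{j-1},a_{j-1})^\top]\,\Theta_{m,j-1}$. In this expectation $s_{h+1}\sim\nu_{h+1}$, the process follows context $m$, and paths through irregular states score zero.

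A *word* is a sequence of probes $x_1,\dots,x_\ell$ that starts at layer $0$, with each probe beginning where the previous one ends. The layers where they end are its *checkpoints*. Its *value* at checkpoint states $y_1,\dots,y_\ell$ is
$$W(y_1,\dots,y_\ell)=\big\langle w,\ x_1(s_0,y_1)\odot\cdots\odot x_\ell(y_{\ell-1},y_\ell)\big\rangle.$$
By running the word, we can estimate $W$ at all tuples at once, at a cost exponential only in $\ell$ (Lemma A.1).

A *frame* for the gap $(h,j)$ has three parts:

- a word ending at layer $h$, which is empty if $h=0$;
- a possibly empty sequence of consecutive probes starting at layer $j$;
- a fixed state at each of their checkpoints other than $h$ and $j$.

Place $s$ at layer $h$ and $y$ at layer $j$, and let $z(s,y)\in\mathbb R^M$ be the coordinatewise product of $w$ and all the kernels. Inserting a probe $x$ into the gap gives a word of value $\langle z(s,y),x(s,y)\rangle$.

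Put $k=M+2$ and $G=\kappa^{8k}$. Our frames have at most $4k-2$ probes, so $\|z(s,y)\|_1\le G/\kappa$. By (1), each frame has a coefficient vector $\mathbf z\in\mathbb R^{Md_0}$ with $\|\mathbf z\|_2\le G$ such that
$$\langle z(s,y),v\rangle=\big\langle\mathbf z,\ v\otimes\tilde\psi(s)\otimes\tilde\phi(y)\big\rangle\quad\text{for all } v\in\mathbb R^M\text{ and regular } s,y.\tag{2}$$
We can therefore specialize the linear DSEC oracle of [7] to frames.

**Oracle 4.1 (DSEC for frames).** *Given a pool $\mathcal Z$ of frames, a new frame $z$ and $\beta>0$, let $\Lambda=\beta^2I+\sum_{z'\in\mathcal Z}\mathbf z'\mathbf z'^\top$. Return True if some vector $f$ satisfies $\langle f,\mathbf z\rangle^2>f^\top\Lambda f$, and False otherwise.*

If the answer is False, then behaviors that look alike in the pool also look alike in the new frame. We cannot compute the answer, because the vectors $\mathbf z$ are hidden. The algorithm therefore acts as if the answer were always True. The potential argument shows that it is almost always False, and a good round can be recognized afterwards by evaluating its policies.

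## 5 Frame Aggregation

The algorithm keeps a pool $\mathcal Z_{h,j}$ of frames for each gap. Given the pools and a target $y\in\mathcal S_j$, Algorithm 2 defines a *net* $\mathcal N(s,y)$ for every state $s$ in an earlier layer. The net is a list of $AN_j$ probes, where
$$\gamma_j=\frac1{2H}\ \ (j<H),\qquad\gamma_H=\frac{\epsilon}{16H},\qquad N_j=\big(2\lceil 8M/\gamma_j\rceil+1\big)^M.$$
Algorithm 3 uses the nets to draw new frames. A *pattern* is a sequence $0=t_0<\dots<t_\ell\le H$ with $1\le\ell\le2k$, together with an index $i\in[\ell]$. Its gap is $(t_{i-1},t_i)$.

> **Algorithm 1: Frame Aggregation**
> 1. Compute the matrices $\Omega_h$.
> 2. Repeat $\lceil\log_2(3/\delta)\rceil$ times. Empty all pools, and in each of $R$ rounds:
>    - Run Algorithm 2 on $y^\star$. Save the probes of $\mathcal N(s_0,y^\star)$, without their scores, as candidate policies.
>    - Run Algorithm 3 on every pattern. Then add each resulting frame to the pool for its gap.
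> 3. Estimate the value of every candidate to within $\epsilon/4$, and return the best.

We now describe the nets. Fix $y\in\mathcal S_j$ and $h\le j-2$. For $s\in\mathcal S_h$, let $Z(s)$ be the matrix with rows $z(s,y)$, $z\in\mathcal Z_{h,j}$. An empty pool gives a single zero row. For $s'\in\mathcal S_{h+1}$ and $b\in\mathcal N(s',y)$, define
$$F_h(s,a,s',b)=Z(s)\big(p(s,a,s')\odot b(s',y)\big).$$

Given an estimate $\hat F_h$ and a vector $\theta$, the probe $[s,a,\theta]$ acts as follows. It plays $a$ and observes $s'$. It picks the first $b\in\mathcal N(s',y)$ that maximizes $|\langle\theta,\hat F_h(s,a,s',b)\rangle|$. It then continues as $b$, with the score multiplied by the sign of that inner product, where zero has sign $+1$. We call this signed continuation its *selection* at $s'$. Here $s$ is only a stored parameter, so the probe can be run from any state of layer $h$.

The estimate $\hat F_h$ is obtained from Lemma A.1. If $h=j-2$, then $b$ is an action $a'$. Each coordinate of $F_h$ is then the value of a frame with $a,a'$ inserted, and we estimate it directly. Otherwise $b=[s',a',\theta']$. Writing $b_{s''}$ for its selection at $s''$, we have
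$$F_h(s,a,s',b)=\mathbb E_{s''\sim\nu_{h+2}}\,Z(s)\big(p(s,a,s')\odot p(s',a',s'')\odot b_{s''}(s'',y)\big).\tag{3}$$
We replace the expectation by an average over a stored sample $D_{h+2}$. Up to sign, each coordinate of each term is the value of a frame with $a$, $a'$ and a member of $\mathcal N(s'',y)$ inserted. We estimate all these words once, and the estimates serve every $s$, $s'$ and $b$. In both cases, $\hat F_h$ is linear in $\chi(s)$ for regular $s$.

> **Algorithm 2.** Input: a target $y\in\mathcal S_j$.
> 1. For $s\in\mathcal S_{j-1}$, let $\mathcal N(s,y)$ list every action $N_j$ times.
> 2. For $h=j-2,\dots,0$:
>    - Construct $\hat F_h$.
>    - Draw a fresh sample $D_{h+1}$ of $n$ states from $\nu_{h+1}$. Store the maps $\hat F_h(\cdot,a,s',b)$ for all $a$, $s'\in D_{h+1}$ and $b\in\mathcal N(s',y)$.
>    - Define $\mathcal N(s,y)$, to be computed on demand, as follows. For each $a$, let $\hat Y$ have the columns $\hat F_h(s,a,s',b)$ for $s'\in D_{h+1}$ and $b\in\mathcal N(s',y)$. Let $\Pi$ project onto its top $M$ left singular vectors, or all of them if there are fewer. Apply Lemma A.2, with $\gamma=\gamma_j$, to $\Pi\mathcal K$, where
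>    $$\mathcal K=\frac1n\sum_{s'\in D_{h+1}}\mathrm{aconv}\{\hat F_h(s,a,s',b):b\in\mathcal N(s',y)\}.$$
>    Include $[s,a,\theta]$ for each of the $N_j$ resulting directions $\theta$.

The sum defining $\mathcal K$ is a Minkowski sum, so linear functions can be maximized over it term by term. Computing a net or a selection at a new state uses only stored tables. It requires no further episodes and no recursion through later layers.

A random *link* from $s\in\mathcal S_h$ to $y\in\mathcal S_j$ is drawn as follows.

- With probability $1/2$, or always if $j=h+1$, it is a uniform $b\in\mathcal N(s,y)$. Its value is $b(s,y)$.
- Otherwise it consists of a uniform action $a$, a fixed checkpoint state $s'\sim\nu_{h+1}$, and a uniform $b\in\mathcal N(s',y)$. Its value is $p(s,a,s')\odot b(s',y)$.

In either case, an independent fair coin decides whether the score of $b$ is replaced by $1$.

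> **Algorithm 3.** Input: a pattern $(t_0,\dots,t_\ell;i)$.
> 1. Let $y_0=s_0$, and draw $y_q\sim\nu_{t_q}$ independently for $q\in[\ell]$.
> 2. For each $q\ne i$, run Algorithm 2 afresh on $y_q$, and draw a link from $y_{q-1}$ to $y_q$.
> 3. Return the frame formed by these links, leaving the states at layers $t_{i-1}$ and $t_i$ free.

## 6 Provably Efficient Learning of Latent MDPs with Linear Function Approximation

Running time counts arithmetic operations, feature evaluations and draws from $\nu_h$. We treat the singular value decomposition as a polynomial-time primitive.

**Theorem 6.1.** *Let $\epsilon,\delta\in(0,1/2)$, and suppose Assumption 3.1 holds. With the parameters of Appendix A, Algorithm 1 returns a policy $\hat\pi$ with $V^{\hat\pi}\ge V^*-\epsilon$, with probability at least $1-\delta$. The number of episodes, the running time and the time needed to execute $\hat\pi$ are at most*
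$$(d\kappa A/\epsilon)^{O(M)}\,(MH)^{O(M^2)}\,\log^2(1/\delta).$$

The reduction to goal form does not change the form of this bound. The bound involves neither the number of states, nor the smallest mixing weight, nor any distance between contexts.

The proof has three steps. First, the net at $(s,y)$ represents every one-step backup of the next layer's nets, up to a *residual* that is small in every pooled frame. Second, the DSEC potential shows that in a typical round the residuals are also small in freshly drawn frames.

Third, we expand the optimal policy into net policies and residuals. Each residual is preceded by an unknown probe, which we expand again. After $k=M+2$ expansions, every term is either controlled by the second step or contains $k$ consecutive residuals. After normalization, these residuals are nearly orthogonal vectors in a space of dimension at most $M$. So two of them are short, and their product is negligible.

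## 7 Discussion

We have shown that a fixed number of hidden contexts is compatible with polynomial-time learning under linear function approximation. Three questions remain.

**The Exponent.** The tabular lower bound [13] forces degree $\Omega(M)$ in $d\kappa A$. We do not know whether the degree $O(M^2)$ in $H$ can be reduced to $O(M)$. We also do not claim that the dependence of the sample size on $\epsilon$ is optimal.

**Unknown Features.** The potential argument uses only the existence of a low-rank factorization. Knowledge of the features is used to estimate word values at chosen states. Replacing that step by a supervised learning oracle might extend the result to representation learning.

**Changing Contexts.** Lemma A.6 uses the fact that the same context acts in all segments. It is unclear how much drift within an episode the argument can tolerate.

## References

[1] P. K. Agarwal, S. Har-Peled, K. R. Varadarajan. Approximating extent measures of points. *JACM*, 2004.

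[2] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[3] J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. *NIPS*, 2003.

[4] E. Brunskill, L. Li. Sample complexity of multi-task reinforcement learning. *UAI*, 2013.

[5] F. Chen, C. Daskalakis, N. Golowich, A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920.

[6] S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

[7] S. S. Du, Y. Luo, R. Wang, H. Zhang. Provably efficient Q-learning with function approximation via distribution shift error checking oracle. *NeurIPS*, 2019.

[8] N. Golowich, A. Liu, A. Shetty. Provably learning from modern language models via low logit rank. Preprint, 2025.

[9] N. Golowich, A. Moitra, D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457.

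[10] A. Hallak, D. Di Castro, S. Mannor. Contextual Markov decision processes. Preprint, 2015.

[11] C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

[12] C. Kausik, K. Tan, A. Tewari. Learning mixtures of Markov chains and MDPs. arXiv:2211.09403.

[13] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. arXiv:2102.04939.

[14] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Reinforcement learning in reward-mixing MDPs. arXiv:2110.03743.

[15] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Reward-mixing MDPs with a few latent contexts are learnable. arXiv:2210.02594.

[16] J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389.

[17] Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin. Optimistic MLE: a generic model-based algorithm for partially observable sequential decision making. *STOC*, 2023.

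[18] J. Pineau, G. Gordon, S. Thrun. Point-based value iteration: an anytime algorithm for POMDPs. *IJCAI*, 2003.

[19] J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 1997.

[20] L. F. Yang, M. Wang. Reinforcement learning in feature space: matrix bandit, kernels, and regret bound. *ICML*, 2020.

[21] W. Zhan, M. Uehara, W. Sun, J. D. Lee. PAC reinforcement learning for predictive state representations. *ICLR*, 2023.

## Appendix A. Proof of Theorem 6.1

We first define the quantities used in the proof. For $s\in\mathcal S_h$ and $y\in\mathcal S_j$ with $h<j$, let
$$\mathcal H(s,y)=\mathrm{aconv}\{b(s,y):b\in\mathcal N(s,y)\}.$$
If $h\le j-2$, a *backup* at $(s,y)$ is a vector $\mathbb E_{s'\sim\nu_{h+1}}[p(s,a,s')\odot v_{s'}]$, for some action $a$ and some $v_{s'}\in\mathcal H(s',y)$.

A run of Algorithm 2 on $y$ *succeeds* if, for every such $s$ and every backup $u$, some $v\in\mathcal H(s,y)$ satisfies
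$$\big\|Z(s)\big(u-(1+\gamma_j)v\big)\big\|_2\le\beta.\tag{4}$$
If the run succeeds, the set of *residuals* $\mathcal R(s,y)$ consists of all differences $u-(1+\gamma_j)v$ that satisfy (4). If it fails, $\mathcal R(s,y)$ consists of all such differences. For $h=j-1$, let $\mathcal R(s,y)=\{0\}$.

In all cases $\mathcal R(s,y)$ is compact, lies in $[-3\kappa,3\kappa]^M$, and is closed under multiplication by scalars in $[-1,1]$. Every backup lies in $(1+\gamma_j)\mathcal H(s,y)+\mathcal R(s,y)$.

For the analysis of a round, imagine an independent run of Algorithm 2 for every target, using the pools at the start of that round. For $y^\star$, use the actual run that produces the candidates.

A *chain* is a sequence $\mathbf y=(y_0=s_0,y_1,\dots,y_\ell)$ of states in strictly increasing layers, with $1\le\ell\le2k$. Let $g_q$ be the value of an independent random link from $y_{q-1}$ to $y_q$. Define
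$$e(\mathbf y)=\sum_{i=1}^\ell\mathbb E_g\max_{\rho\in\mathcal R(y_{i-1},y_i)}\Big|\Big\langle w\odot\bigodot_{q\ne i}g_q,\ \rho\Big\rangle\Big|,\qquad\eta=\sum_{\mathbf y}e(\mathbf y)\prod_{q=1}^{\ell}\nu(y_q).$$
Thus $\eta$ measures how large the residuals are in fresh frames.

**Proof of Theorem 6.1.** There are at most $J=2k(H+1)^{2k}$ patterns. Set
$$C_0=(24A^2N_1)^{2k}N_H,\qquad C_1=8M^3(2M)^k(12\kappa H)^{k+1}C_0,\qquad\eta_0=\frac{\epsilon}{8C_1},$$
$$\beta=\frac{\eta_0}{21J\kappa\sqrt{MA}},\qquad\delta_0=\frac{\eta_0}{9JG}.$$
Every pool has at most $B=RJ$ frames. Choose $R$ to be the least positive integer with
$$\frac{Md_0\log_2(1+BG^2/\beta^2)}{R}\le\delta_0.$$
Next set $\xi=\beta/(24\sqrt{BAN_H})$. Finally choose $\lambda$ as in Lemma A.1 and the sample sizes as in Lemma A.3.

Each parameter depends only on earlier ones. All of them, and their reciprocals, are at most $(d\kappa A/\epsilon)^{O(M)}(MH)^{O(M^2)}$. Each operation in Section 5 takes time bounded by a fixed polynomial in these quantities. This gives the resource bounds.

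By Hoeffding's inequality, polynomially many draws make all $\hat\Sigma_h$ accurate with probability at least $1-\delta/3$. Condition on this event.

By Lemma A.4, the average of $\eta$ over the $R$ rounds of a repetition has expectation at most $\eta_0$. So with probability at least $1/2$, some round has $\eta\le2\eta_0$. By Lemma A.9, that round has a candidate of value at least $V^*-\epsilon/2$. The probability that no repetition has such a round is at most $\delta/3$.

By Hoeffding's inequality again, all value estimates are within $\epsilon/4$ with probability at least $1-\delta/3$. The returned policy then has value at least $V^*-\epsilon$. ∎

**Lemma A.1 (Estimating a Word).** *Let $\xi\le1$, and choose $\lambda$ so that $2\ell(3\kappa^2\sqrt A)^\ell\sqrt{\lambda L}=\xi/2$ for $\ell=4k+1$. For any word of length $\ell\le 4k+1$, using $\lceil4(\kappa d_0L)^\ell/(\xi^2\delta_1)\rceil$ episodes, one can compute $\hat W$ with $\|\hat W-W\|_\infty\le\xi$ with probability at least $1-\delta_1$. On regular tuples, $\hat W$ is multilinear in $\chi(y_1),\dots,\chi(y_\ell)$.*

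*Proof.* If some $y_i$ is irregular, then $W=0$, and we set $\hat W=0$.

The matrix $\psi(y)\phi(y,a)^\top$ and the vector $\psi(y)$ are blocks of $\chi(y)$. So multiplying the expressions (1) and averaging over $m\sim w$ defines a multilinear form $T$ with $W=T(\chi(y_1),\dots,\chi(y_\ell))$ on regular tuples. It satisfies $|T(v_1,\dots,v_\ell)|\le\kappa^{2\ell}\prod_i\|v_i\|_2$.

Run the word, and let $Y_i$ be the state observed at checkpoint $i$. Let $\sigma$ be the product of the scores, replaced by zero if a state strictly between checkpoints is irregular. Index $\nu,\Sigma,\Omega$ by checkpoint. For every function $f$,
$$\mathbb E[\sigma f(Y)]=\mathbb E_{Y\sim\otimes_i\nu_i}\big[T(\chi(Y_1),\dots,\chi(Y_\ell))f(Y)\big].$$
Also, the law of $Y$ has density at most $\kappa^\ell$ with respect to $\otimes_i\nu_i$.

Let $\hat T$ be the empirical mean of $\sigma\bigotimes_i\Omega_i^{-1/2}\chi(Y_i)$, and set $\hat W=\langle\hat T,\bigotimes_i\Omega_i^{-1/2}\chi(y_i)\rangle$. Each summand of $\hat T$ has expected squared norm at most $(\kappa d_0)^\ell$. The second tensor has squared norm at most $L^\ell$. By Chebyshev's inequality, with probability at least $1-\delta_1$, we have $|\hat W-\mathbb E\hat W|\le\xi/2$ on all regular tuples.

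Finally, $\mathbb E\hat W=T(\chi'_1,\dots,\chi'_\ell)$ with $\chi'_i=\Sigma_i\Omega_i^{-1}\chi(y_i)$, and
$$\|\chi'_i-\chi(y_i)\|_2\le2\lambda\|\Omega_i^{-1}\chi(y_i)\|_2\le2\sqrt{\lambda L}\le1.$$
Replacing the arguments one at a time bounds the bias by $\xi/2$. ∎

The next lemma is a version of the construction in [1]. We use two facts from [2] about a compact set spanning $\mathbb R^r$. It contains a basis in which all its points have coefficients in $[-1,1]$. A basis within the set with coefficients in $[-2,2]$ can be found with $\mathrm{poly}(r)$ linear optimizations over the set.

**Lemma A.2 (Directional Kernel).** *Let $\mathcal P=-\mathcal P$ be a polytope with known span of dimension $r\le M$, accessible by linear optimization, and let $\gamma\in(0,1]$. One can efficiently list $(2\lceil8M/\gamma\rceil+1)^M$ directions $\theta$ in its span such that $\mathcal P\subseteq(1+\gamma)\,\mathrm{aconv}\{u_\theta\}$, for any choice of maximizers $u_\theta$ of $\langle\theta,\cdot\rangle$ over $\mathcal P$.*

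*Proof.* The case $r=0$ is trivial. Otherwise, use coordinates in which $\pm e_i\in\mathcal P\subseteq[-2,2]^r$. Take the linear functionals on the grid in $[-1,1]^r$ of spacing $1/\lceil8M/\gamma\rceil$, repeating some if $r<M$.

Let $\|\theta\|_\infty=1$ and $\mu=\max_{u\in\mathcal P}\langle\theta,u\rangle$, so that $\mu\ge1$. The nearest grid functional $\theta'$ differs from $\theta$ by at most $\gamma/4$ on $\mathcal P$. Hence $\langle\theta,u_{\theta'}\rangle\ge\mu-\gamma/2\ge\mu/(1+\gamma)$. This comparison of support functions gives the inclusion. ∎

**Lemma A.3 (Correctness of the Nets).** *For any pools of size at most $B$ and any target, Algorithm 2 succeeds with probability at least $1-\delta_0$, with $n=\mathrm{poly}(B,d,A,M,G,1/\xi,\log(HN_H/\delta_0))$.*

*Proof.* Write $N=N_j$. At most $HBA^3Nn$ words are estimated, each of length at most $4k+1$. Choose $\delta_1=\delta_0/(2HBA^3Nn)$ in Lemma A.1. Then all estimates are within $\xi$ with probability at least $1-\delta_0/2$. For irregular $s$, all kernels vanish and (4) is trivial, so we consider regular $s$.

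*Sampling error.* We claim that, with probability at least $1-\delta_0/2$, the following holds for all $h\le j-2$ and all probes $x=[s,a,\theta]$ at layer $h$, with selections $x_{s'}$:
$$\Big\|\frac1n\sum_{s'\in D_{h+1}}p(s,a,s')\odot x_{s'}(s',y)-x(s,y)\Big\|_\infty\le\frac\xi G.\tag{5}$$
It suffices to estimate the mean of each function $s'\mapsto\psi(s')_i\,x_{s'}(s',y)_m$ to within $\xi/(G\kappa\sqrt d)$. These functions are bounded by $\kappa$. The function $\hat F_h$ and the nets of layer $h+1$ are fixed before $D_{h+1}$ is drawn.

Given $a$, the selections at $n$ points are determined by the signs of $q\le2n(AN)^2$ linear forms in $\theta\otimes\chi(s)$. This vector has dimension at most $Bd_0$, so there are at most $(2q+1)^{Bd_0}$ sign patterns.

We use the standard symmetrization bound. For a class bounded by $\kappa$ with at most $Q$ restrictions to any $n$ points, all empirical means have error $O(\kappa\sqrt{\log(2Q/\delta')/n})$ with probability $1-\delta'$. A union bound over $h,a,i,m$ proves (5).

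Now apply (5) at layer $h+1$ in (3), or the direct estimate if $h=j-2$. Every coordinate of $\hat F_h-F_h$ is then at most $2\xi$ in absolute value. So $\|\hat F_h-F_h\|_2\le\alpha:=2\xi\sqrt B$ at all arguments.

*Projection error.* Fix $s$ and $a$, and write $Z=Z(s)$. The exact counterpart of $\hat Y$ factors through $Z$, so it has rank at most $M$. Therefore
$$\|(I-\Pi)\hat Y\|_{\rm op}\le\alpha\sqrt{nAN}.$$
Every point of $\mathcal K$ is $\hat Yc$ for some $c$ with $\|c\|_2\le1/\sqrt n$. So $\Pi$ moves such a point by at most $\alpha\sqrt{AN}$.

Let $x_\theta$ be the kernel of $[s,a,\theta]$ at $(s,y)$. Let $u_\theta\in\mathcal K$ be the average of its signed selected columns. Then $u_\theta$ maximizes $\langle\theta,\cdot\rangle$ over $\mathcal K$. By (5), $\|Zx_\theta-u_\theta\|_2\le2\alpha$. Hence, for all $\theta$,
$$\|Zx_\theta-\Pi u_\theta\|_2\le\alpha':=3\alpha\sqrt{AN}.$$
The net directions $\theta_i$ lie in the range of $\Pi$, so $\Pi u_{\theta_i}$ maximizes $\langle\theta_i,\cdot\rangle$ over $\Pi\mathcal K$. Lemma A.2 gives $\Pi\mathcal K\subseteq(1+\gamma_j)\,\mathrm{aconv}\{\Pi u_{\theta_i}\}$.

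*Conclusion.* Let $u$ be a backup with action $a$, and let $\|\theta\|_2=1$. Then
$$\begin{aligned}\langle\theta,Zu\rangle&\le\mathbb E_{s'}\max_b|\langle\theta,F_h(s,a,s',b)\rangle|\le\langle\theta,Zx_\theta\rangle+2\alpha\\&\le\langle\theta,\Pi u_\theta\rangle+2\alpha'\le(1+\gamma_j)\max_i|\langle\theta,Zx_{\theta_i}\rangle|+4\alpha'.\end{aligned}$$
This holds for every unit $\theta$. So $Zu$ is within distance $4\alpha'\le\beta$ of the convex set $(1+\gamma_j)Z\mathcal H(s,y)$, which is (4). ∎

**Lemma A.4 (Few Distribution Shifts).** *The average of $\eta$ over the $R$ rounds of a repetition has expectation at most $\eta_0$.*

*Proof.* Fix a pattern. In each round, apply Oracle 4.1 to the frame drawn for this pattern and to the pool at the start of the round.

The answer is True exactly when $\mathbf z^\top\Lambda^{-1}\mathbf z>1$. In that case, adding the frame at least doubles $\det\Lambda$. The determinant never decreases, and it stays between $\beta^{2Md_0}$ and $(\beta^2+BG^2)^{Md_0}$. So the answer is True in at most $Md_0\log_2(1+BG^2/\beta^2)\le\delta_0R$ rounds.

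Given the pools, the contribution of this pattern to $\mathbb E\eta$ is
$$\mathbb E\max_{\rho\in\mathcal R(y_{i-1},y_i)}|\langle z(y_{i-1},y_i),\rho\rangle|.$$
Here the frame has the same law as in Algorithm 3, because the targets in a chain are distinct and so their runs are independent. The maximum is always at most $3G$. It is zero if $y_{i-1}$ or $y_i$ is irregular.

Suppose both states are regular, the run on $y_i$ succeeds, and the oracle returns False. Put $f=\rho\otimes\tilde\psi(y_{i-1})\otimes\tilde\phi(y_i)$. By (2) and (4),
$$\langle z(y_{i-1},y_i),\rho\rangle^2\le f^\top\Lambda f\le\beta^2(1+36\kappa^2MA).$$
Average over the rounds, use Lemma A.3, and sum over the patterns. The result is at most $J(7\kappa\sqrt{MA}\,\beta+6G\delta_0)=\eta_0$. ∎

The remaining lemmas concern one round, and they hold for every outcome of its runs.

For $y\in\mathcal S_j$, let $\bar g$ be the value of a random link from $s$ to $y$ with its score replaced by $1$. Define the *envelope*
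$$U(s,y)=12A^2N_j\,\mathbb E\bar g\ge0.$$

**Lemma A.5 (Products Containing a Residual).** *Every $x\in\mathcal H(s,y)\cup\mathcal R(s,y)$ satisfies $|x|\le U(s,y)$. Moreover, let $\mathbf y$ be a chain, and choose $x_q\in\mathcal H(y_{q-1},y_q)\cup\mathcal R(y_{q-1},y_q)\cup\{U(y_{q-1},y_q)\}$ for each $q$. If some $x_i$ is a residual, then*
$$|\langle w,x_1\odot\cdots\odot x_\ell\rangle|\le C_0\,e(\mathbf y).$$

*Proof.* Fix $v\in\mathbb R^M$, and let $g$ be the value of a random link from $s$ to $y$. Bounding a maximum over a net by a sum gives $|\langle v,x\rangle|\le c\,\mathbb E|\langle v,g\rangle|$ with the following constants:

- $c=4AN_j$ if $x\in\mathcal H(s,y)$;
- $c=4A^2N_j$ if $x$ is a backup;
- consequently, $c=12A^2N_j$ if $x$ is a residual.

Taking $v$ to be a coordinate vector and using $|g|\le\bar g$ proves the first claim.

The same inequality holds for $x=U(s,y)$ with $c=24A^2N_j$, because the score is replaced by $1$ with probability $1/2$. Apply it to each position $q\ne i$ in turn. At most one link ends in layer $H$, so the product of the constants is at most $C_0$. The remaining expectation is at most $e(\mathbf y)$. ∎

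Let $\Delta_m(s,y)=\max_{\rho\in\mathcal R(s,y)}|\rho_m|$. Then $\Delta_m\le U_m$ and $\Delta_m\le3\kappa$.

**Lemma A.6 (Invisible Errors Do Not Compound).** *For every chain with $k\le\ell\le2k$ and every context $m$,*
$$w_m\prod_{q\le\ell-k}U_m(y_{q-1},y_q)\prod_{q>\ell-k}\Delta_m(y_{q-1},y_q)\le MC_0\,e(\mathbf y).$$

*Proof.* Write $U^q=U(y_{q-1},y_q)$ and $\tau=C_0e(\mathbf y)$. For each of the last $k$ positions, choose a residual $\rho^q$ attaining $\Delta_m$. Let $r^q=\rho^q/U^q$ coordinatewise, with $0/0=0$. Then $r^q\in[-1,1]^M$.

Let $\mu=w\odot U^1\odot\cdots\odot U^\ell\ge0$, and consider the $k\times k$ Gram matrix
$$\Gamma_{qq'}=\langle\mu,r^q\odot r^{q'}\rangle.$$
It has rank at most $M$. Each off-diagonal entry is a product of the form in Lemma A.5 with two residuals, so it is at most $\tau$ in absolute value.

Suppose $M+1$ diagonal entries exceeded $M\tau$. Their principal submatrix would be strictly diagonally dominant, and hence of rank $M+1$, which is impossible. Since $k=M+2$, two distinct positions $q,q'$ have diagonal entries at most $M\tau$. By Cauchy–Schwarz,
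$$\mu_m\prod_{i>\ell-k}|r^i_m|\le\langle\mu,|r^q|\odot|r^{q'}|\rangle\le\sqrt{\Gamma_{qq}\Gamma_{q'q'}}\le M\tau.$$
The left side is the quantity in the statement. ∎

**Lemma A.7 (Expansion).** *Let $x$ be a probe from layer $0$ to layer $j$, and let $y\in\mathcal S_j$. For a history $\tau=(s_0,\dots,s_h)$ with $h<j$, let $P(\tau)=\bigodot_{t=1}^h\nu(s_t)p(s_{t-1},a_{t-1},s_t)$, where the actions are those of $x$ and the empty product is $\mathbf 1$. Then*
$$x(s_0,y)=v+\sum_\tau P(\tau)\odot\rho_\tau$$
*for some $v\in(1+\gamma_j)^H\mathcal H(s_0,y)$ and $\rho_\tau\in2\mathcal R(s_h,y)$. Moreover, $\rho_\tau=0$ whenever the score vanishes on all continuations of $\tau$.*

*Proof.* We define $v_\tau\in(1+\gamma_j)^{j-h-1}\mathcal H(s_h,y)$ by backward induction. For $h=j-1$, set $v_\tau=\sigma(\tau)p(s_h,a_h,y)$ and $\rho_\tau=0$.

For smaller $h$, the vector $\mathbb E_{s'}[p(s_h,a_h,s')\odot v_{\tau s'}]$ is $(1+\gamma_j)^{j-h-2}$ times a backup. Since $(1+\gamma_j)^H\le2$, it can be written as $v_\tau+\rho_\tau$ with both terms in the required sets. If all $v_{\tau s'}$ vanish, take both terms to be zero.

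Multiply these identities by $P(\tau)$ and sum over $\tau$. The sum telescopes. Its last layer is $x(s_0,y)$, and its first layer is $v=v_{(s_0)}$. ∎

We next remove the restriction in Lemma A.6 that the residuals be preceded by envelopes. For a nonnegative function $f$ on $\mathcal S$ and a nonnegative kernel $K$, write
$$(fK)(y)=\sum_{s\text{ in a layer before }y}\nu(s)f(s)K(s,y),\qquad\|f\|=\sum_s\nu(s)f(s).$$
Let $V_m(y)$ be the maximum of $x(s_0,y)_m$ over all probes $x$, and let $V_m(s_0)=1$.

**Lemma A.8 (Coverage in Each Context).** *For every $m$, $\ w_m\|V_m\Delta_m^k\|\le2M(12\kappa H)^{k+1}C_0\eta$.*

*Proof.* Drop the subscript $m$ from $U$, $\Delta$ and $V$. Let $\iota$ be the indicator of $s_0$, and let $c=\sum_{i=0}^k\iota U^i$. Summing Lemma A.6 over chains gives
$$w_m\|c\Delta^k\|\le MC_0\eta.\tag{6}$$

Define a function $f$ and a set $\mathcal T$ layer by layer, starting from $f(s_0)=1$. Let $f(y)$ be the maximum of $x(s_0,y)_m$ over probes whose score is the indicator that all earlier states lie in $\mathcal T$. Put $y$ in $\mathcal T$ if $f(y)\le2^{k+1}c(y)$. In particular, $s_0\in\mathcal T$.

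Apply Lemma A.7 to a probe attaining $f(y)$. Only histories inside $\mathcal T$ contribute residuals. Those ending at $s$ have total weight $\sum_\tau P(\tau)_m\le\nu(s)f(s)$. Hence
$$f\le\iota+2\iota U+2(\mathbf 1_{\mathcal T}f)\Delta.$$
Substitute this inequality into itself $k-1$ times, and use $\Delta\le U$. This gives
$$f\le2^kc+2^k(\mathbf 1_{\mathcal T}f)\Delta^k\le2^kc+2^{2k+1}c\Delta^k.$$
Outside $\mathcal T$ we have $2^kc<f/2$. Therefore
$$E:=\|\mathbf 1_{\mathcal T^c}f\|\le4^{k+1}\|c\Delta^k\|.$$

Under any policy, the paths through regular states that leave $\mathcal T$ have total probability at most $E$ in context $m$, as one sees by summing over the first state outside $\mathcal T$. Transition densities are at most $\kappa$, so $V\le f+\kappa E$. Thus $V\le2^{k+1}c+f'$, where $f'=\mathbf 1_{\mathcal T^c}f+\kappa E$ and $\|f'\|\le3\kappa HE$.

Each application of $\Delta$ multiplies the norm by at most $3\kappa H$. So
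$$\|V\Delta^k\|\le\big(2^{k+1}+(12\kappa H)^{k+1}\big)\|c\Delta^k\|,$$
and (6) finishes the proof. ∎

**Lemma A.9 (A Good Candidate).** *Some candidate policy of the round has value at least $V^*-\epsilon/4-C_1\eta$.*

*Proof.* For $u\in\mathbb R^M$ and $y\ne s_0$, define the seminorm
$$\|u\|_y=\max_x|\langle w\odot u,x(s_0,y)\rangle|,$$
where $x$ ranges over all probes. Let $\|u\|_{s_0}=|\langle w,u\rangle|$.

We first bound the residual terms of Lemma A.7. Fix $s$. Choose a basis $\rho^1,\dots,\rho^r\in\mathcal R(s,y)$ of the span of $\mathcal R(s,y)$ in which every residual has coefficients in $[-1,1]$. Here $r\le M$. For each $i$,
$$\sum_{\tau\text{ ending at }s}|\langle w\odot u\odot\rho^i,P(\tau)\rangle|\le\nu(s)\|\rho^i\odot u\|_s,$$
because the signs of the summands form a valid score. Therefore
$$\sum_\tau|\langle w\odot u,P(\tau)\odot\rho_\tau\rangle|\le2M\sum_s\nu(s)\max_{\rho\in\mathcal R(s,y)}\|\rho\odot u\|_s,\tag{7}$$
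where $s$ ranges over the layers before $y$. By Lemma A.7,
$$\|u\|_y\le2\max_{v\in\mathcal H(s_0,y)}|\langle w,v\odot u\rangle|+2M\sum_s\nu(s)\max_{\rho\in\mathcal R(s,y)}\|\rho\odot u\|_s.\tag{8}$$

For $q\in[k]$, define
$$T_q=\sum_{y_1,\dots,y_q}\ \prod_{i=1}^q\nu(y_i)\max_{\rho^i\in\mathcal R(y_i,y_{i+1})}\|\rho^1\odot\cdots\odot\rho^q\|_{y_1}.$$
Here $y_{q+1}=y^\star$, the layers strictly increase, and $y_1$ may equal $s_0$.

Let $q<k$. If $y_1=s_0$, apply Lemma A.5 directly. Otherwise apply (8), and then apply Lemma A.5 to its first term. The chains that arise are distinct, and they all end at $y^\star$, which has $\nu(y^\star)=1/2$. Hence
$$T_q\le4C_0\eta+2MT_{q+1}.$$
For $q=k$, use $\|u\|_y\le\sum_mw_mV_m(y)|u_m|$ and Lemma A.8:
$$T_k\le\sum_mw_m(V_m\Delta_m^k)(y^\star)\le2\sum_mw_m\|V_m\Delta_m^k\|\le4M^2(12\kappa H)^{k+1}C_0\eta.$$
Solving the recursion gives $MT_1\le C_1\eta$.

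Finally, let $x^*$ be a deterministic optimal policy, viewed as a probe with score $1$. Irregular states cost at most $\epsilon/8$, so
$$V^*-\epsilon/8\le\tfrac12\langle w,x^*(s_0,y^\star)\rangle.$$
Apply Lemma A.7 and (7) with $u=\mathbf 1$, and note that $(1+\gamma_H)^H\le1+\epsilon/8$. The right side is at most
$$(1+\epsilon/8)\max_{b\in\mathcal N(s_0,y^\star)}\tfrac12|\langle w,b(s_0,y^\star)\rangle|+MT_1.$$
For each $b$, the quantity $\frac12|\langle w,b(s_0,y^\star)\rangle|$ is at most the probability that the policy of $b$ reaches $y^\star$. That probability is the value of the candidate, and it is at most $1$. The lemma follows. ∎
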